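# How Small Can a Positional Encoding for Exact Walk Profiles Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The walk profile of two nodes in a directed graph counts the walks between them by their numbers of forward and backward edges. Huang, Wang and Li showed that Magnetic Laplacian eigenvectors at about $L/2$ potentials determine it up to length $L$, using about $nL$ real numbers per node on an $n$-node graph. We determine how far any positional encoding (PE) can improve on this. Our setting is exact recovery on weighted graphs, with arbitrary decoders and with encoders that satisfy a weak continuity condition.

For every nontrivial downward-closed set of profile entries, the optimal dimension is $\Theta(n\min\{r,n\})$, where $r$ is the side of the largest square in the set. Hence the magnetic PE is optimal up to a constant factor for the full profile at any length $L<n$. The cost, however, is governed by the number of backward edges and not by the length. We construct a PE of dimension $3nr$ that counts walks of **every** length with fewer than $r$ backward edges. Dimension $2nr$ suffices on generic weighted graphs, and there the constant $2$ is optimal for $r=o(n)$. In contrast, we prove that a magnetic PE with fixed potentials needs $\lfloor L/2\rfloor+1$ of them just to decide whether a directed distance is at most $L$.

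## 1 Introduction

A positional encoding gives each node of a graph a vector, from which a model should be able to read off how two nodes are related. For directed graphs, Huang, Wang and Li [1] made this requirement precise through the *walk profile*. Its entries with no backward edge give reachability and directed distances. Its entries with one backward edge count feed-forward loops. They proved that their Multi-q Magnetic Laplacian PE (Multi-q Mag-PE) determines the profile up to length $L$ from $\lceil L/2\rceil+1$ potentials. Huang, Gleich and Li [2] reduced this to $\lfloor L/2\rfloor+1$.

Every potential adds a full eigenbasis, so the dimension grows like $nL$. On an undirected graph, a single eigenbasis counts walks of all lengths. The extra dimension is listed as a limitation in [1]. It could be an artifact of the Magnetic Laplacian, or it could be forced by edge directions.

We settle this question for exact recovery on weighted graphs. Our lower bounds on dimension assume that the encoder is *tame* (Definition 4.2), which holds for every continuous or semialgebraic encoder. Our contributions are as follows.

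- **A classification.** For any nontrivial downward-closed set of profile entries, the optimal dimension lies between $nr/27$ and $3nr$. Here $r$ is the side of the largest square in the set, capped at $n$ (Theorem 4.1).
- **A lower bound for all tame PEs.** The profile up to length $L=o(n)$ requires dimension $(1/4-o(1))nL$, already on directed acyclic graphs (DAGs). As $L\to\infty$ in this range, Multi-q Mag-PE is within a factor $4+o(1)$ of optimal. On unweighted DAGs, $\Omega(nL)$ bits are needed, with no assumption on the encoder (Theorem 4.2).
- **The exact number of potentials.** With at most $\lfloor L/2\rfloor$ fixed potentials, no decoder can always distinguish a pair at distance $L$ from an unreachable pair (Theorem 4.3).
- **A PE whose dimension does not depend on the length.** It determines all entries with fewer than $r$ backward edges, in dimension $3nr$ on every graph and $2nr$ on generic graphs (Theorem 4.4). The second bound is asymptotically exact for $r=o(n)$ (Theorem 4.5).

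## 2 Related Works

**Positional encodings for directed graphs.** Magnetic Laplacian eigenvectors were used as a PE by Geisler et al. [3]. The closest works to ours are [1, 2]. The first gives a counterexample for one potential. Both state that about $L/2$ potentials are required, on the basis of the number of equations in a Fourier system. That count does not exclude other decoders, which may use the eigenvalues and all higher matrix powers, and it does not concern other encoders. Xie and Wang [4] estimate normalized walk profiles from random probes with the same number of potentials. Mezrag et al. [5] propose a path Laplacian PE that avoids stacking potentials, and Flora et al. [6] compare the expressive power of truncated PEs. We know of no earlier dimension bound for walk profiles that covers arbitrary encoders.

**Labeling schemes.** Our lower bounds follow the counting method that Gavoille et al. [7] used for distance labels: the labels of a few nodes must account for all answers among those nodes. Replacing counting by continuity is also an established idea, for example for functions on sets [8]. Our contribution here is the graph families.

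**Approximate diagonalization.** Davies [9] conjectured, and Banks et al. [10] proved, that every complex matrix is close to one with well-conditioned eigenvectors. Our construction rests on an analogue for formal power series (Lemma A.2), which their theorem suggested and which we prove directly. In the generic case we only need the classical companion form of a family of matrices [11].

## 3 Preliminaries

**Directed graphs.** A graph on $n$ nodes is a nonnegative matrix $A\in\mathbb R^{n\times n}$ with zero diagonal. It is unweighted if its entries are $0$ or $1$. Lengths and distances count edges. The weight of a walk is the product of its edge weights.

**Walk profiles.** A bidirectional walk may cross each edge forward or backward. Let $W_{u,v}(f,b)$ be the total weight of the walks from $u$ to $v$ with $f$ forward and $b$ backward steps. In the notation of [1], this is $\Phi_{u,v}(f+b,f)$. We have

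$$[(A+tA^\top)^\ell]_{u,v}=\sum_{b=0}^{\ell}W_{u,v}(\ell-b,b)\,t^b,\qquad W_{u,v}(f,b)=W_{v,u}(b,f).\tag{1}$$

**Multi-q Mag-PE.** For a potential $q\in\mathbb R$, let $A_q=e^{2\pi\mathrm iq}A+e^{-2\pi\mathrm iq}A^\top$. This is the convention of [2] and of the recovery proof in [1]. Given $Q$ potentials, the PE consists of the eigenvalues $\lambda$ of all $Q$ matrices and, for each node $u$, the concatenation $z_u$ of the $u$-th rows of their unitary eigenvector matrices. So $z_u$ has $2nQ$ real coordinates. The normalized variant uses $I-D^{-1/2}A_qD^{-1/2}$, where $D$ holds the total weighted degrees.

## 4 How Small Can a Positional Encoding Be?

### 4.1 Windows: Which Entries Should Be Recovered?

**Definition 4.1 (Window).** A *window* is a downward-closed set $S\subseteq\mathbb Z_{\ge0}^2$ that contains a point other than $(0,0)$. Its *Durfee size*, named after the Durfee square of a partition, is
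$$r(S)=\sup\{r:\{0,\dots,r-1\}^2\subseteq S\}.$$

The triangle $T_L=\{(f,b):f+b\le L\}$ is the window studied in [1]. Its Durfee size is $\lfloor L/2\rfloor+1$. The largest window of Durfee size $r$ is the infinite hook $H_r=\{(f,b):\min(f,b)<r\}$.

**Definition 4.2 (Tame PE).** A *PE of dimension $d$* on a class of $n$-node graphs assigns to each graph a shared vector $\lambda\in\mathbb R^d$ and node vectors $z_1,\dots,z_n\in\mathbb R^d$. It *determines* $S$ if a single function, the decoder, maps $(\lambda,z_u,z_v)$ to $(W_{u,v}(f,b))_{(f,b)\in S}$ for all graphs in the class and all $u,v$.

A *box* is a set of graphs in which some entries are fixed and the others range over open intervals. The PE is *tame* if its restriction to each box in the class is continuous on some nonempty open subset of that box.

Some such condition is needed, since one real number can otherwise store the whole graph. Semialgebraic maps are tame by cell decomposition [12]. This covers eigenvectors and singular vectors chosen by any semialgebraic rule. We place no condition on the decoder, and we allow node identifiers.

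**Theorem 4.1.** *Let $n\ge2$, let $S$ be a window, and put $r=\min\{r(S),n\}$. The least dimension $d$ of a tame PE that determines $S$ on all weighted $n$-node graphs satisfies*
$$nr/27\le d\le 3nr.$$

So the number $\lfloor L/2\rfloor+1$, which comes from Fourier inversion in [2], measures the cost of $T_L$ for every kind of PE. The next subsections give the two halves of the theorem in sharper form. Full proofs are in Appendix A.

### 4.2 The Limitations of Arbitrary PEs

**Theorem 4.2.** *Let $1\le h\le n/2$, and let $S$ be a window containing $(h,h-1)$.*

*(a) Every tame PE that determines $S$ on weighted $n$-node DAGs has dimension at least $\max\{nh/9,\ (n-3h)h/2\}$.*

*(b) Let $h\le n/4$. If $\lambda,z_1,\dots,z_n$ are $s$-bit strings that determine $S$ on unweighted $n$-node DAGs, then $s\ge nh/36$.*

The proof splits the nodes into directed paths on $h$ nodes. An edge from position $i$ of one path to position $j$ of another first appears in entry $(i+1,j)$ of the profile between their first nodes. About $n/h$ node vectors must therefore account for about $n^2/2$ weights.

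**Remark 4.1.** For $T_L$ with $L<n$, take $h=\lceil L/2\rceil$. The lower bound is at least $nL/18$, and at least $(1/4-o(1))nL$ when $L=o(n)$. Multi-q Mag-PE achieves $2n(\lfloor L/2\rfloor+1)\le n(L+2)$. The bound also limits truncation: a tame PE that keeps $K$ eigenvectors for each of $Q$ potentials needs $QK\ge nL/36$ for exact recovery.

### 4.3 The Limitations of Multiple Potentials

Directed distances up to $L$ only involve a window of Durfee size $1$. Multi-q Mag-PE nevertheless needs as many potentials for them as for all of $T_L$.

**Theorem 4.3.** *Fix $Q\ge1$ real potentials and an integer $L\ge2Q$. There is a weighted graph on at most $2L^2+2$ nodes, with nodes $u,v,v'$, such that:*

1. *the directed distance from $u$ to $v$ is $L$, and $v'$ is not reachable from $u$;*
2. *for every Multi-q Mag-PE $(\lambda,z)$ of the graph, there is another choice of eigenbases $z'$ with $(\lambda,z_u,z_v)=(\lambda,z'_u,z'_{v'})$.*

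*The graph is a DAG if $L>2Q$. The same statement holds for the normalized variant.*

Together with [2], this shows that the number of fixed potentials needed for $T_L$ on weighted graphs is exactly $\lfloor L/2\rfloor+1$, whatever the decoder.

**Remark 4.2.** The weights are needed. On an unweighted graph the polynomial in (1) has integer coefficients, so one potential with $e^{2\pi\mathrm iq}$ transcendental determines it. By Theorem 4.2(b), this moves the cost into the precision.

### 4.4 An Optimal PE for Walks of Unbounded Length

Up to a scalar, $A_q$ is the matrix $M=A+tA^\top$ evaluated at a point $t$ of the unit circle. By (1), the hook $H_r$ is described by the powers of $M$ modulo $t^r$. We therefore decompose $M$ over power series in $t$ and keep finitely many coefficients. We call the result *Series PE*.

Call a graph *generic* if $A$ has a cyclic vector, that is, a vector $\xi$ for which $\xi,A\xi,\dots,A^{n-1}\xi$ form a basis. This is a Zariski-open condition, and the directed $n$-cycle satisfies it. So generic graphs form an open set of full measure.

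**Theorem 4.4.** *For all $n\ge2$ and $r\ge1$, there is a semialgebraic PE of dimension $3nr$ that determines $H_r$ on all weighted $n$-node graphs. On generic graphs, dimension $2nr$ suffices.*

*Proof Sketch.* On a generic graph, $M=P\Lambda P^{-1}$, where $\Lambda$ is a companion matrix and all entries are power series. Node $u$ stores row $u$ of $P$ and column $u$ of $P^{-1}$, modulo $t^r$.

The difficulty lies in the other graphs, which include every DAG without a Hamiltonian path. There the change of basis may have poles at $t=0$. Treating $M$ modulo $t^r$ as a real matrix of order $nr$ avoids the poles, but gives dimension $O(nr^2)$.

Instead we replace $M$ by $M+t^rE$ for a generic real matrix $E$. This leaves the wanted coefficients unchanged. The derivative of an eigenvalue with respect to an entry of $E$ is $t^r$ times an entry of its spectral projector. The eigenvalue has no pole, so the projector has a pole of order at most $r$. Hence $2r$ coefficients per entry suffice, which gives dimension $4nr$. A determinant count shows that $nr$ of these coordinates can be dropped. ∎

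With $r=\lfloor L/2\rfloor+1$, Series PE has the same dimension as Multi-q Mag-PE on generic graphs. It determines the same triangle $T_L$, and also the infinite hook around it. For the hook, its leading constant is optimal.

**Theorem 4.5.** *Every tame PE that determines $H_r$ on some nonempty open set of weighted $n$-node graphs has dimension at least $2nr\,(1-8\sqrt{r/n})$.*

**Limitations.** Our results concern exact recovery. The lower bounds on dimension use dense graphs, so they leave room for savings on sparse graphs or with approximate answers. Series PE is an existence result in exact real arithmetic, and we do not claim that its encoder is stable, efficient or permutation equivariant. For the hook on all graphs with $r=o(n)$, we only locate the best constant between $2$ and $3$.

## 5 Conclusion

For tame PEs on weighted graphs, the cost of exact walk profiles is set by the Durfee size of the entries that are wanted. For the full profile up to a length $L<n$, no PE improves on the dimension of Multi-q Mag-PE by more than a constant factor. For long walks with few backward edges, the number of potentials must grow with the length, while the optimal dimension does not.

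## Appendix A Deferred Proofs

### A.1 A Counting Lemma

Fix a base graph $A_0$, a set of $k$ nodes called *roots*, and $m$ non-edges of $A_0$ called *free edges*. Write $w\in\mathbb R^m$ for the weights of the free edges.

**Lemma A.1.** *Let $F(A)\in\mathbb R^m$ list $m$ entries $W_{u,v}(f,b)$, where $u,v$ are roots and $(f,b)\in S$. Suppose that $\partial F/\partial w$ is nonsingular at $A_0$. Let $\mathcal U$ be a box in which all free edges vary and whose affine hull contains $A_0$. Then any tame PE of dimension $d$ that determines $S$ on $\mathcal U$ satisfies $(k+1)d\ge m$.*

*Proof.* The determinant of $\partial F/\partial w$ is a nonzero polynomial on the affine hull of $\mathcal U$. It is therefore nonzero at some point of an open subset of $\mathcal U$ on which the PE is continuous. Fix all entries other than $w$ at their values at this point. By the inverse function theorem, there is a nonempty open set of vectors $w$ on which $F$ is injective and the PE is continuous.

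The shared vector and the $k$ root vectors determine $F$. They thus define a continuous injection from an open subset of $\mathbb R^m$ into $\mathbb R^{(k+1)d}$. Invariance of domain gives $(k+1)d\ge m$. ∎

In both applications, $A_0$ is unweighted and the roots lie in different components. For distinct roots $u,v$, the derivative of $W_{u,v}(f,b)$ at $A_0$ with respect to a free edge then has a simple meaning. It counts the walks of type $(f,b)$ that cross this edge exactly once and cross no other free edge.

### A.2 Proof of Theorem 4.2

**(a)** Let $k=\lfloor n/h\rfloor\ge2$. The base graph consists of $k$ paths $p^a_0\to\dots\to p^a_{h-1}$, for $a=1,\dots,k$, padded with isolated nodes. The roots are the nodes $p_0^a$. The free edges are $p^a_i\to p^{a'}_j$ for $a<a'$ and $0\le i,j<h$. There are $m=\binom k2h^2$ of them, and every choice of their weights gives a DAG.

To the edge $p^a_i\to p^{a'}_j$ assign the entry $W_{p_0^a,p_0^{a'}}(i+1,j)$. Its index lies in $S$.

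Consider a walk from $p^a_0$ to $p^{a'}_0$ that makes exactly one step along a free edge. This step is a forward step $p^a_{i'}\to p^{a'}_{j'}$. The walk has at least $i'+1$ forward steps and at least $j'$ backward steps, and exactly one such walk attains both bounds. So the linear part of the entry assigned to $(a,a',i,j)$ involves only the edges $(a,a',i',j')$ with $i'\le i$ and $j'\le j$, and its own edge has coefficient $1$. Ordering the edges by $i+j$, we get

$$F(w)=Jw+(\text{terms of degree at least }2),\tag{2}$$

where all coefficients are integers and $J$ is triangular with unit diagonal.

Lemma A.1, applied to the box $w\in(0,1)^m$, gives
$$d\ge\frac{k(k-1)}{2(k+1)}h^2.$$
We have $(k+1)h>n$. The inequality $k(k-1)\ge\frac29(k+1)^2$ then gives $d\ge nh/9$. The inequality $k(k-1)\ge(k+1)(k-2)$ gives $d\ge(n-3h)h/2$.

**(b)** Use the same paths with $k=\lfloor n/(2h)\rfloor\ge2$ and no padding. For $c\in\{0,1\}^m$, let $C$ be the adjacency matrix of the free edges selected by $c$. With $\mathbf 1=(1,1)^\top$, put
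$$\hat A=A_0\otimes I_2+C\otimes\mathbf 1\mathbf 1^\top.$$
This is an unweighted DAG on $2kh\le n$ nodes, which we pad with isolated nodes.

On vectors $x\otimes\mathbf 1$, the matrices $\hat A$ and $\hat A^\top$ act as $A_0+2C$ and its transpose. So the profile of $(u,v)$ in $A_0+2C$ is the sum of the profiles of $((u,1),(v,1))$ and $((u,1),(v,2))$ in $\hat A$. The shared string and the strings of the $2k$ copies of the roots therefore determine $F(2c)$.

By (2), $F(2c)\equiv2Jc\pmod4$. This determines $Jc$ modulo $2$, and hence $c$. Thus $(2k+1)s\ge m$, and
$$s\ge\frac{k(k-1)}{4(k+1)}h^2\ge\frac{(k+1)h^2}{18}\ge\frac{nh}{36}.\qquad∎$$

### A.3 Proof of Theorem 4.3

Let the potentials be $q_1,\dots,q_Q$, and write
$$p(x)=x^{L-2Q}\prod_{j=1}^Q\bigl(x^2-2\cos(4\pi q_j)\,x+1\bigr)=\sum_{f=0}^Lc_fx^f.$$
The coefficients are real and $c_L=1$. Also $c_0=1$ if $L=2Q$, and $c_0=0$ otherwise.

**The graph.** We encode the signs of the $c_f$ by the standard double cover of a signed graph. Take four terminals $u^\pm,v^\pm$. For each $f$ with $c_f\ne0$ and each sign $\sigma$, join $u^\sigma$ to $v^{\sigma\operatorname{sgn}c_f}$ by a new path. Read from $u^\sigma$, it has $f$ forward edges followed by $L-f$ backward edges. Its first and last edges have weight $\sqrt{|c_f|}$, and its other edges have weight $1$. There are at most $4+2(L+1)(L-1)=2L^2+2$ nodes.

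A path with $0<f<L$ has an interior sink, so no directed walk passes through it. The paths with $f=L$ are directed from $u^\sigma$ to $v^\sigma$. The paths with $f=0$ exist only if $L=2Q$, and are directed from $v^\sigma$ to $u^\sigma$. This proves item 1 for $(u,v,v')=(u^+,v^+,v^-)$, and acyclicity for $L>2Q$.

**The encodings.** Fix $q=q_j$. Conjugate $A_q$ by the diagonal unitary that equals $1$ on the terminals and moves all phases of each path onto its last edge. Call the result $G$.

Index the interior nodes by (path, position). The interior block of $G$ is $I\otimes\Gamma$, where $\Gamma$ is the adjacency matrix of an undirected path on $L-1$ nodes. The column of $u^\sigma$ is $\alpha^\sigma\otimes e_1$, and the column of $v^\sigma$ is $\beta^\sigma\otimes e_{L-1}$. Here $\alpha^\sigma$ has entry $\sqrt{|c_f|}$ on each path starting at $u^\sigma$, and $\beta^\sigma$ has entry $\sqrt{|c_f|}\,e^{2\pi\mathrm iq(2f-L)}$ on each path ending at $v^\sigma$. Their other entries are zero. Therefore
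$$(\alpha^\sigma)^\dagger(\beta^+-\beta^-)=\sigma\,e^{-2\pi\mathrm iqL}\,p(e^{4\pi\mathrm iq})=0.$$

The vectors $\beta^\pm$ have disjoint supports and the same nonzero norm. So the reflection $R$ in the hyperplane orthogonal to $\beta^+-\beta^-$ exchanges $\beta^+$ and $\beta^-$, and fixes both $\alpha^\sigma$. Consider the unitary that acts as $R\otimes I$ on the interior, fixes $u^\pm$, and exchanges $v^+$ and $v^-$. It commutes with $G$.

Undoing the conjugation gives a unitary $U$ that commutes with $A_q$ and acts in the same way on the terminals. If $V$ is a unitary eigenvector matrix of $A_q$, then so is $UV$, with the same eigenvalues. Rows $u^+$ and $v^-$ of $UV$ equal rows $u^+$ and $v^+$ of $V$. This proves item 2.

For the normalized variant, give every edge of a path with index $f$ the weight $|c_f|$. After normalization, its interior edges have weight $1/2$ and its end edges have weight $(|c_f|/(2\sum_g|c_g|))^{1/2}$. This only rescales $\Gamma$ and the vectors $\alpha^\sigma,\beta^\sigma$, so the same argument applies. ∎

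### A.4 Proof of Theorem 4.4

Let $\mathcal O=\mathbb R[[t]]$ and $\mathbb K=\mathbb R((t))$. Let $\mathbb P=\bigcup_{e\ge1}\mathbb C((t^{1/e}))$ be the field of formal Puiseux series. The valuation $\operatorname{val}x$ is the least exponent in $x$, with $\operatorname{val}0=\infty$. We use three standard facts [13, Ch. II §2 and Ch. IV §2].

- The field $\mathbb P$ is algebraically closed. Its elements that are integral over $\mathcal O$ have nonnegative valuation.
- Every extension of $\mathbb K$ of degree at most $n$ embeds in $\mathbb C((t^{1/n!}))$. Hence there are finitely many such extensions up to isomorphism.
- The integral closure of $\mathcal O$ in an extension of degree $e$ is a discrete valuation ring, and is free of rank $e$ over $\mathcal O$.

Throughout, $M=A+tA^\top$.

**Lemma A.2.** *There is $E\in\mathbb R^{n\times n}$ such that $N=M+t^rE$ has $n$ distinct eigenvalues in $\mathbb P$, and all entries of its spectral projectors $\Pi_1,\dots,\Pi_n$ have valuation at least $-r$.*

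*Proof.* The field $\mathbb F$ generated over $\mathbb Q$ by the entries of $A$ is countable. So we can choose $E$ with real entries that are algebraically independent over $\mathbb F$.

The discriminant of the characteristic polynomial of $M+t^rE$ is a polynomial over $\mathbb F$ in $t$ and the entries of $E$. It is not the zero polynomial, since at $t=1$ a suitable $E$ produces any matrix. By algebraic independence, it remains a nonzero polynomial in $t$ for our choice of $E$. Thus the eigenvalues are distinct.

Fix $u,v$. The partial derivative with respect to $E_{v,u}$ is a derivation of $\mathbb F(E)$ that vanishes on $\mathbb F$. In characteristic zero, derivations extend to every field extension, so it extends to a derivation $\partial$ of $\mathbb C$. Let $\partial$ act on $\mathbb P$ coefficient by coefficient. This is a derivation of $\mathbb P$, and
$$\operatorname{val}(\partial x)\ge\operatorname{val}x,\qquad \partial N=t^re_ve_u^\top.$$

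Let $\nu$ be an eigenvalue of $N$, with a right eigenvector $\xi$ and a left eigenvector $\eta$ such that $\eta\xi=1$. Its projector is $\Pi=\xi\eta$. Apply $\partial$ to $N\xi=\nu\xi$ and multiply by $\eta$ on the left. The terms containing $\partial\xi$ cancel, which leaves
$$\partial\nu=\eta(\partial N)\xi=t^r\eta_v\xi_u=t^r\,\Pi_{u,v}.$$
Since $\nu$ is integral over $\mathcal O$, we have $\operatorname{val}(\partial\nu)\ge\operatorname{val}\nu\ge0$. Hence $\operatorname{val}\Pi_{u,v}\ge-r$. ∎

The next lemma turns this into a decomposition with real coefficients and integer exponents.

**Lemma A.3.** *There is a finite list of tuples $(B_1,\dots,B_n)$ of matrices in $\mathcal O^{n\times n}$, depending only on $n$, with the following property. For every $N$ as in Lemma A.2, there are a tuple in the list, series $\mu_1,\dots,\mu_n\in\mathcal O$, and matrices $X,Y\in\mathcal O^{n\times n}$ such that $\Lambda=\sum_i\mu_iB_i$ satisfies*
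$$X\Lambda^\ell Y=t^rN^\ell\qquad\text{for all }\ell\ge0.$$

*Proof.* Since $N$ has distinct eigenvalues, the algebra $\mathbb K[N]$ is a product of fields of total degree $n$, and $\mathbb K^n$ is a free module of rank one over it. Let $\mathcal B$ be the integral closure of $\mathcal O$ in $\mathbb K[N]$. By the facts above, $\mathcal B$ is a product of discrete valuation rings and is free of rank $n$ over $\mathcal O$. It belongs to one of finitely many isomorphism classes of $\mathcal O$-algebras.

Fix in advance an $\mathcal O$-basis of one algebra in each class. The matrices of multiplication by its basis elements form one tuple of the list. Transporting the basis to $\mathcal B$ gives a basis $g_1,\dots,g_n$ in which multiplication by $g_i$ has matrix $B_i$. By Cayley–Hamilton, $N\in\mathcal B$. So $N=\sum_i\mu_ig_i$ with $\mu_i\in\mathcal O$.

Every $g\in\mathcal B$ is a polynomial in $N$. Hence $g=\sum_j\gamma_j\Pi_j$, where the eigenvalues $\gamma_j$ of $g$ are integral over $\mathcal O$. Lemma A.2 gives $t^rg\in\mathcal O^{n\times n}$. The $\mathcal B$-module $\mathcal L$ generated by $\mathcal O^n$ therefore satisfies
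$$\mathcal O^n\subseteq\mathcal L\subseteq t^{-r}\mathcal O^n.\tag{3}$$

In each field factor, $\mathcal L$ is a nonzero fractional ideal of a discrete valuation ring, so it is principal. Thus $\mathcal L=\mathcal B\xi$ for some $\xi\in\mathbb K^n$. Let $P$ have columns $g_1\xi,\dots,g_n\xi$. Then $P\mathcal O^n=\mathcal L$ and $g_iP=PB_i$, so $N=P\Lambda P^{-1}$. By (3), both $X=t^rP$ and $Y=P^{-1}$ have entries in $\mathcal O$. ∎

**The node vectors.** Taking $\ell=0$ gives $XY=t^rI$. Hence $YX=t^rI$ and
$$\operatorname{val}\det X+\operatorname{val}\det Y=nr.\tag{4}$$

Let $\mathcal X$ be the $\mathcal O$-span of the rows of $X$. By the Smith normal form, the real vector space $\mathcal O^n/t^r\mathcal X$ has dimension $nr+\operatorname{val}\det X$. Since $YX=t^rI$, we have $t^{2r}\mathcal O^n\subseteq t^r\mathcal X$. So this space is spanned by the monomial row vectors $t^je_i^\top$ with $0\le j<2r$. Choose a basis $\mathcal I$ from among them.

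Replace row $u$ of $X$ by the real combination $x_u$ of vectors in $\mathcal I$ that is congruent to it modulo $t^r\mathcal X$. The resulting matrix is $\tilde X=(I+t^rU)X$ for some $U\in\mathcal O^{n\times n}$.

Treat the columns of $Y$ in the same way. This gives a set $\mathcal J$ of $nr+\operatorname{val}\det Y$ monomial column vectors, and a matrix $\tilde Y=Y(I+t^rV)$ with $V\in\mathcal O^{n\times n}$, whose columns $y_u$ are real combinations of vectors in $\mathcal J$.

Let $z_u$ consist of the coordinates of $x_u$ and $y_u$ in these bases. By (4), it has exactly $3nr$ coordinates.

**The shared vector and the decoder.** Let $\lambda$ contain the first $2r$ coefficients of each $\mu_i$, and one integer that specifies the tuple $(B_i)$ and the sets $\mathcal I,\mathcal J$. This takes $2nr+1\le3nr$ coordinates and determines $\Lambda$ modulo $t^{2r}$. Since $N\equiv M\pmod{t^r}$,
$$\tilde X\Lambda^\ell\tilde Y=t^r(I+t^rU)N^\ell(I+t^rV)\equiv t^rM^\ell\pmod{t^{2r}}\qquad\text{for all }\ell\ge0.\tag{5}$$
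By (1), for every $f\ge0$ and every $b<r$,
$$W_{u,v}(f,b)=\text{the coefficient of }t^{r+b}\text{ in }x_u\Lambda^{f+b}y_v.$$
The right side depends only on $(\lambda,z_u,z_v)$. The entries with $f<r$ follow by exchanging $u$ and $v$.

**Semialgebraicity.** The integer in $\lambda$ takes finitely many values. For each value, the congruences $\tilde X\Lambda^\ell\tilde Y\equiv t^rM^\ell$ in (5) are polynomial equations in $A$ and the real coordinates of the encoding. By the Hilbert basis theorem, finitely many of them define the same solution set. The pairs of a graph and an encoding that satisfy them thus form a semialgebraic set. We have shown that it projects onto the set of all graphs. A semialgebraic surjection has a semialgebraic section [12, Ch. 6], and any such section is the required PE.

**Generic graphs.** Let $\xi$ be a real cyclic vector of $A$, and let $P$ have columns $\xi,M\xi,\dots,M^{n-1}\xi$. Then $P$ is invertible at $t=0$, hence invertible over $\mathcal O$. By Cayley–Hamilton, $M=P\Lambda P^{-1}$, where $\Lambda$ is the companion matrix of the characteristic polynomial of $M$.

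Let $z_u$ hold row $u$ of $P$ and column $u$ of $P^{-1}$ modulo $t^r$, which takes $2nr$ coordinates. Let $\lambda$ hold the characteristic polynomial modulo $t^r$, which takes $nr$ coordinates. These data determine $[M^\ell]_{u,v}$ and $[M^\ell]_{v,u}$ modulo $t^r$ for all $\ell$. Choosing $\xi$ semialgebraically makes the PE semialgebraic. ∎

### A.5 Proof of Theorem 4.5

We may assume $n>64r$, since otherwise the bound is not positive. Put $h=\lceil\sqrt{nr}\rceil$ and $k=\lfloor n/(h+4r)\rfloor$. Then $h\ge3$ and $k\ge2$.

**The base graph.** A gadget consists of a directed cycle $c_0\to c_1\to\dots\to c_{h-1}\to c_0$ with root $c_0$. For each $e\in\{0,1\}$, it also has two paths whose nodes other than $c_e$ are new:

- a *stem*, which is a directed path with $r$ edges from a node $y_{e,0}$ to $c_e$;
- a *tail* $y_{e,0}\to y_{e,1}\to\dots\to y_{e,r-1}$.

The gadget has $h+4r-2$ nodes. Let $A_0$ consist of $k$ disjoint gadgets, indexed by superscripts and padded with isolated nodes.

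**The free edges.** For each ordered pair $a\ne a'$, take the edges
$$c_i^a\to y^{a'}_{e,j}\qquad(0\le i\le h-2,\quad e\in\{0,1\},\quad 0\le j<r).$$
Their total number is $m=2k(k-1)(h-1)r$. Give such an edge the *key*
$$(b,f)=\bigl(j,\ i+1+r+e(h-1)\bigr),$$
and assign to it the entry $W_{c_0^a,c_0^{a'}}(f,b)$, whose index lies in $H_r$. For fixed $(a,a')$, distinct edges have distinct keys.

**The Jacobian.** Consider a walk from $c_0^a$ to $c_0^{a'}$ with fewer than $r$ backward steps and exactly one step along a free edge. This step is forward. Otherwise the walk would first have to reach a tail of gadget $a$, and climbing the stem takes $r$ backward steps. So the Jacobian at $A_0$ is block diagonal, with one block for each ordered pair $(a,a')$.

Suppose that the step is $c^a_i\to y^{a'}_{e,j}$. To leave the tail, the walk must cross its first $j$ edges backward, so it has at least $j$ backward steps. If it has exactly $j$, then all its other steps are forward. It then takes at least $i$ forward steps in gadget $a$, one on the free edge, $r$ on the stem, and at least $e(h-1)$ on the cycle of gadget $a'$. These bounds are attained.

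So the key is the lexicographically smallest pair (backward steps, forward steps) among such walks through the edge. When its rows and columns are ordered by key, each block is triangular with positive diagonal. The Jacobian is therefore nonsingular.

**The count.** Every nonempty open set of graphs contains a box in which all off-diagonal entries vary, and the affine hull of this box contains $A_0$. Lemma A.1 gives
$$d\ge\frac{m}{k+1}\ge2r(h-1)(k-2).$$
Finally, $k-2\ge n/(h+4r)-3$ and $h-1\le\sqrt{nr}\le h$. Hence
$$(h-1)(k-2)\ge n-\frac{n(4r+1)}{h+4r}-3(h-1)\ge n-8\sqrt{nr}.\qquad∎$$

### A.6 Proof of Theorem 4.1

**Upper bound.** If $r(S)<n$, then $(r,r)\notin S$, so $S\subseteq H_r$ and Theorem 4.4 applies. Otherwise $r=n$. In that case, storing $A$ in $\lambda$ and the index $u$ in $z_u$ takes dimension $n^2=nr$.

**Lower bound.** Put $h=\min\{\max\{r(S)-1,1\},\lfloor n/2\rfloor\}$. Then $h\ge r/3$.

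If $r(S)\ge2$, then $S$ contains $(h,h)$ and hence $(h,h-1)$. If $r(S)=1$, then $h=1$ and $S$ contains $(1,0)$ or $(0,1)$. By (1), a PE that determines $S$ also determines its transpose, so we may assume $(1,0)\in S$. In both cases, Theorem 4.2(a) gives $d\ge nh/9\ge nr/27$. ∎
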